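\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Equilibration Time of Coordinating Imitation and Best-Response Dynamics under Biased Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed populations of coordinating imitators and best-responders are known to equilibrate on sparse trees under every persistent activation sequence, and on all networks, almost surely, under random activation. We ask how much control over a random activation sequence is needed to delay equilibration. Call the sequence \emph{$\kappa$-biased} if, given the past, no agent is more than $\kappa$ times as likely to become active as another. For two strategies and opponent-coordination payoffs, we show that every network of $n$ agents equilibrates within $75n^3\kappa^{n+1}$ expected steps under every $\kappa$-biased sequence. Conversely, for odd $n\ge9$, a network of maximum degree three with a single best-responder needs at least a constant times $n^3\kappa^{n/2-6}/(1+n\ln\kappa)^2$ expected steps, for a suitable initial state and $\kappa$-biased sequence. The worst-case expected time is therefore cubic exactly when $\kappa=1+O(1/n)$, and polynomial exactly when $\kappa=1+O(\log n/n)$. The second threshold is the same for independent activations whose time-varying probabilities are fixed in advance.
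\end{abstract}

\emph{Keywords.} Imitation, best response, coordination game, activation sequence, convergence time.

\section{Introduction}
Evolutionary models of collective decisions have two ingredients: a rule by which an individual revises its choice, and an order in which the individuals get to revise. Two standard rules are \emph{best response}, where an agent optimizes against what its neighbors currently do, and \emph{imitation}, where it follows the neighbor who earns the most. The order, called the \emph{activation sequence}, is usually taken to be either arbitrary or uniformly random. Actual populations lie in between. Chance has a large part in who revises next, but so do daily routines, reminders, and the recent moves of others.

For coordinating best-responders the order matters little, since a potential function bounds the number of switches by a multiple of the number of edges \cite{RRC16}. Populations of opponent-coordinating imitators who include themselves in the comparison also equilibrate \cite{RRC22}. Mixed populations are harder. Hasheminejad and Ramazi \cite{HR} counted \emph{sections}, the maximal runs of agents with a common strategy, to establish equilibration under all persistent sequences on linear graphs, rings and sparse trees. On general networks, Sakhaei, Maleki and Ramazi \cite{SMR} proved almost sure equilibration under independent activations with probabilities bounded away from zero.

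These results leave the time scale open. The dynamics form a monotone Boolean network, so a short path to an equilibrium exists from every state \cite{MRRS,ACFV}, and one fixed sequence of length $O(n^3)$ equilibrates all such networks of $n$ agents \cite{AGRS}. Waiting for a short path to occur by chance, however, gives only a bound of $\exp(O(n\log n))$, even for nearly uniform activation. Sharper estimates are known for particular monotone systems under exactly uniform activation, such as elementary cellular automata \cite{FMST} and populations that resample their neighbors \cite{Mos}. Istrate, Marathe and Ravi \cite{IMR}, who studied adversarial scheduling in another game, point out that such time estimates do not readily survive an adversary.

How much control over the activation sequence does it take to keep a mixed population from settling? We measure control by the largest ratio $\kappa$ between two agents' conditional activation probabilities, in the spirit of semi-random sources \cite{SV} and biased random walks \cite{ABKLP}. For the two-strategy model of \cite{HR}, we show that the worst-case expected equilibration time is $n^3\kappa^{\Theta(n)}$, up to constant factors. In particular, a relative bias of order $\log n/n$ leaves the time polynomial on every network, and any asymptotically larger bias makes it superpolynomial on some network.

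We first show that switches to one strategy and switches to the other satisfy an exchange inequality. We use it to build a function that acts as a potential on average, over the states that a given biased sequence visits. This gives the upper bound. For the lower bound we return to a scenario that \cite{HR} had to rule out on rings: a section that travels around the network forever. One extra path makes it possible, and a slight bias keeps the section alive for a long time.

\section{Model}
We use the model of \cite{HR}. There are $n\ge2$ agents on an undirected network, and $\N_i$ is the set of neighbors of agent $i$, which excludes $i$. Each agent plays $\A$ or $\B$. Agent $i$ has an \emph{opponent-coordination} payoff matrix
\begin{equation}\label{eq:payoff}
\bm\pi^i=\begin{bmatrix}R_i&S_i\\T_i&P_i\end{bmatrix},
\qquad \min\{R_i,P_i\}>\max\{S_i,T_i\},
\end{equation}
with rows indexed by its own strategy and columns by the opponent's, in the order $\A,\B$. Its utility at the state $\x=(x_1,\dots,x_n)$ is $u_i(\x)=\sum_{j\in\N_i}\bm\pi^i_{x_i,x_j}$.

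Let $F_i(\x)$ be the strategy that agent $i$ \emph{tends to} at $\x$. For a \emph{best-responder}, this is the strategy that maximizes its utility when the others are held fixed. For an \emph{imitator}, it is the strategy of a neighbor of highest utility. If the two strategies tie, or if $\N_i$ is empty, then $F_i(\x)=x_i$. Agent $i$ is \emph{unsatisfied} if $F_i(\x)\ne x_i$, and an \emph{equilibrium} is a state with no unsatisfied agent.

Write $\phi_i\x$ for the state obtained from $\x$ by replacing $x_i$ with $F_i(\x)$. An initial state $\x(0)$ and an activation sequence $(a_t)_{t\ge0}$ determine the dynamics
\[
\x(t+1)=\phi_{a_t}\x(t).
\]
The \emph{equilibration time} $\tau$ is the first $t$ at which $\x(t)$ is an equilibrium.

\begin{definition}[Biased activation]
Let $\kappa\ge1$. A random activation sequence is \emph{$\kappa$-biased} if the probabilities $p_i(t)=\Prob(a_t=i\mid a_0,\dots,a_{t-1})$ almost surely satisfy
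\[
p_i(t)\le\kappa\,p_j(t)\qquad\text{for all }i,j,t.
\]
\end{definition}

The case $\kappa=1$ is uniform random activation. For $\kappa>1$ the probabilities may be set by an adversary who knows the network and sees the whole history. As $p_i(t)\ge1/(\kappa n)$, the sequence is almost surely \emph{persistent}: it activates every agent infinitely often.

\begin{example}[Occasional intervention]\label{ex:intervention}
The users of a platform reconsider which of two products to use. At each step, with probability $1-\beta$ a uniformly random user does so. With probability $\beta\le1/2$ the platform prompts a user of its choice. The resulting sequences are those with $p_i(t)\ge(1-\beta)/n$ for all $i$ and $t$, and they are $(1+2\beta n)$-biased.
\end{example}

We encode $\A$ as $1$ and $\B$ as $0$ and compare states entrywise. A map $g$ on the states is \emph{increasing} if $\x\le\y$ implies $g(\x)\le g(\y)$. Condition \eqref{eq:payoff} makes every $F_i$ increasing. This is known \cite{SMR}, and a short proof is given in Lemma~\ref{lem:monotone} in the Appendix.

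\section{Equilibration results}
Following the terminology of \cite{HR} for trees, call an agent \emph{branching} if it has at least three neighbors, and call a network \emph{sparse} if its branching agents are pairwise at distance at least three. Our main result is the following.

\begin{theorem}[Biased activation]\label{th:main}
Let $\kappa\ge1$.
\begin{enumerate}
\item[(i)] For every network of $n$ imitators and best-responders with payoffs satisfying \eqref{eq:payoff}, every initial state and every $\kappa$-biased activation sequence,
\[
\E\tau\le75\,n^3\kappa^{n+1}.
\]
\item[(ii)] For every odd $n\ge9$, there is such a network that is sparse, has maximum degree three and contains exactly one best-responder, together with an initial state and a $\kappa$-biased activation sequence, for which
\[
\E\tau\ge\frac{n(n-8)^2}{8(1+n\ln\kappa)^2}\,\kappa^{n/2-6}.
\]
\end{enumerate}
\end{theorem}

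Let $\T(n,\kappa)$ be the supremum of $\E\tau$ over all the choices in part (i).

\begin{corollary}[Thresholds]\label{cor:thresholds}
Let $\kappa\ge1$ and $\beta\in[0,1/2]$ depend on $n$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] $\T(n,\kappa)=O(n^3)$ if and only if $\kappa=1+O(1/n)$.
\item[(b)] $\T(n,\kappa)$ is polynomially bounded if and only if $\kappa=1+O(\log n/n)$. The same holds if the supremum is restricted to independent, not necessarily identically distributed, activations.
\item[(c)] For the sequences of Example~\ref{ex:intervention}, the worst-case expected equilibration time is polynomially bounded if and only if $\beta=O(\log n/n^2)$.
\end{enumerate}
\end{corollary}

Sections~\ref{sec:exchange} and~\ref{sec:general} give the upper bound, and Sections~\ref{sec:forked} and~\ref{sec:independent} give the lower bounds. The theorem and the corollary are then assembled in Section~\ref{sec:thresholds}.

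\subsection{Exchanging switches}\label{sec:exchange}
We split each revision into two halves,
\[
\phi_i^+\x=\max\{\x,\phi_i\x\},\qquad \phi_i^-\x=\min\{\x,\phi_i\x\}.
\]
The first lets agent $i$ switch only to $\A$, and the second only to $\B$. Both maps are increasing. For a real function $g$ on the states, define
\[
Ug(\x)=\sum_i\big[g(\phi_i^+\x)-g(\x)\big],\qquad
Dg(\x)=\sum_i\big[g(\x)-g(\phi_i^-\x)\big].
\]
Throughout, $f(\x)=\sum_ix_i$ is the number of $\A$-players. Thus $Uf$ counts the unsatisfied $\B$-players and $Df$ counts the unsatisfied $\A$-players.

The basic observation is that $\A$ gains from moving first. Comparisons of update schedules through monotonicity are familiar from the censoring inequality for spin systems \cite{PW}. The one needed here involves no stationary distribution.

\begin{lemma}\label{lem:exchange}
For all $i,j,\x$, we have $\phi_j^-\phi_i^+\x\ge\phi_i^+\phi_j^-\x$. Consequently, $(DU-UD)g\ge0$ for every increasing $g$.
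\end{lemma}
\begin{proof}
\emph{Case 1: $i\ne j$.} Only entries $i$ and $j$ can differ. Entry $i$ of the left side is $(\phi_i^+\x)_i$, which is at least $(\phi_i^+\phi_j^-\x)_i$ because $\x\ge\phi_j^-\x$. Entry $j$ of the right side is $(\phi_j^-\x)_j$, which is at most $(\phi_j^-\phi_i^+\x)_j$ because $\x\le\phi_i^+\x$.

\emph{Case 2: $i=j$.} Since $F_i$ is increasing, agent $i$ is satisfied right after it switches. Hence both sides equal $\phi_i\x$.

The second claim follows from the identity
\[
(DU-UD)g(\x)=\sum_{i,j}\big[g(\phi_j^-\phi_i^+\x)-g(\phi_i^+\phi_j^-\x)\big].\qedhere
\]
\end{proof}

Fix $\kappa>1$ and put
\[
\alpha=\sqrt\kappa,\qquad k=\ln\kappa,\qquad s=\kappa-\kappa^{-1},
\]
\[
K=\alpha U-\alpha^{-1}D,\qquad L=\alpha^3U-\alpha^{-3}D.
\]
The operator $K$ describes the $\kappa$-biased activation most favorable to $\A$. Indeed, if $g$ is increasing and $w_1,\dots,w_n\in[\alpha^{-1},\alpha]$, then
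\begin{equation}\label{eq:extreme}
\sum_iw_i\big[g(\phi_i\x)-g(\x)\big]\le Kg(\x).
\end{equation}
The operator $L$ generates an auxiliary chain that favors $\A$ by the larger factor $\kappa^3$.

\begin{lemma}\label{lem:resolvent}
For every $\gamma>0$, the inverse $G=(\gamma I-L)^{-1}$ exists and maps nonnegative functions to nonnegative functions. Moreover, $Gf$ is increasing, $0\le\gamma Gf\le n$, and
\[
GKf\ge KGf.
\]
\end{lemma}
\begin{proof}
Write $L=\rho(Q-I)$, where $\rho=n(\alpha^3+\alpha^{-3})$ and
\[
Qg=\rho^{-1}\sum_i\big(\alpha^3\,g\circ\phi_i^++\alpha^{-3}\,g\circ\phi_i^-\big).
\]
The operator $Q$ is stochastic and preserves increasing functions. So does
\[
\gamma G=\frac{\gamma}{\gamma+\rho}\sum_{m\ge0}\Big(\frac{\rho}{\gamma+\rho}\Big)^mQ^m .
\]
This proves all claims but the last. Expanding the products gives $LK-KL=s(DU-UD)$. Therefore
\[
(GK-KG)f=G(LK-KL)Gf=s\,G(DU-UD)Gf,
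\]
which is nonnegative by Lemma~\ref{lem:exchange} applied to $Gf$.
\end{proof}

\subsection{General networks}\label{sec:general}
A biased sequence may happen to behave like the auxiliary chain. The next lemma bounds the cost of this event per unit time. It rests on the relative entropy inequality used in large deviations of Markov chains \cite{DV}. The exponent $3$ in $L$ is chosen so that the cost is a combination of $Lf$ and $Kf$ with the coefficients below.

\begin{lemma}\label{lem:cost}
The function $C=2k\,Lf-s\,Kf$ is nonnegative. For every real function $H$, every state $\x$ and all $w_1,\dots,w_n\in[\alpha^{-1},\alpha]$,
\[
\sum_iw_i\big(e^{H(\x)-H(\phi_i\x)}-1\big)\ge-LH(\x)-C(\x).
\]
\end{lemma}
\begin{proof}
For $b,w>0$, let $J(b,w)=b\ln(b/w)-b+w\ge0$. The tangent to the exponential at $\ln(b/w)$ gives
\begin{equation}\label{eq:tangent}
w(e^y-1)\ge by-J(b,w)\qquad\text{for all }y\in\mathbb R.
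\end{equation}
The function $J(b,\cdot)$ decreases on $(0,b]$ and increases on $[b,\infty)$. So for $w\in[\alpha^{-1},\alpha]$,
\begin{align*}
0\le J(\alpha^3,w)&\le J(\alpha^3,\alpha^{-1})=2k\alpha^3-s\alpha,\\
0\le J(\alpha^{-3},w)&\le J(\alpha^{-3},\alpha)=s\alpha^{-1}-2k\alpha^{-3}.
\end{align*}
By the definitions of $K$ and $L$,
\[
C=(2k\alpha^3-s\alpha)\,Uf+(s\alpha^{-1}-2k\alpha^{-3})\,Df\ge0.
\]
Satisfied agents contribute nothing to the sum in the lemma. For each unsatisfied agent $i$, apply \eqref{eq:tangent} with $w=w_i$ and $y=H(\x)-H(\phi_i\x)$, taking $b=\alpha^3$ if $i$ plays $\B$ and $b=\alpha^{-3}$ if it plays $\A$. The terms $by$ add up to $-LH(\x)$, and the terms $J(b,w)$ add up to at most $C(\x)$.
\end{proof}

We now let $H$ be, up to a small addition, the discounted cost of following the auxiliary chain. Then $e^{-H}$ grows in expectation, apart from a small error, under every $\kappa$-biased sequence. The difficulty is that $H$ may be large at some states. We therefore bound only its average over the states that the given sequence visits. Along a long run no bounded increasing function can keep falling, and Lemma~\ref{lem:resolvent} turns this fact into the required bound. Such averages over visited states are the occupation measures of stochastic control \cite{Man}.

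\begin{proposition}[Upper bound]\label{prop:upper}
If $\kappa\ge e^{1/n}$, then $\E\tau\le16.5\,n^3\kappa^{n+1}$ for every network, initial state and $\kappa$-biased activation sequence.
\end{proposition}
\begin{proof}
Assume that $\x(0)$ is not an equilibrium. Fix an integer $t_0\ge1$ and let $\sigma=\min\{\tau,t_0\}$. By monotone convergence, it suffices to prove the bound for $\E\sigma$.

\emph{Step 1: Averaging over the run.} Let $c_t=\alpha^{-1}\max_ip_i(t)$ and write $p_i(t)=c_tw_i(t)$. Then $w_i(t)\in[\alpha^{-1},\alpha]$ and $c_t\ge1/(\alpha n)$. Define
\[
M=\E\sum_{t<\sigma}c_t,\qquad \av g=\frac1M\,\E\sum_{t<\sigma}c_t\,g(\x(t)).
\]
Then $0<M<\infty$ and $\E\sigma\le\alpha nM$. The bracket $\av\cdot$ is the mean under a probability distribution on the non-equilibrium states. Conditioning on the past at each step gives, for every $g$,
\begin{equation}\label{eq:telescope}
\E g(\x(\sigma))-g(\x(0))
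=\E\sum_{t<\sigma}c_t\sum_iw_i(t)\big[g(\phi_i\x(t))-g(\x(t))\big].
\end{equation}
Together with \eqref{eq:extreme}, this yields
\begin{equation}\label{eq:balance}
\av{Kg}\ge-\frac{\max g-\min g}{M}\qquad\text{for every increasing }g.
\end{equation}
Exchanging the names $\A$ and $\B$ preserves the model, $\sigma$ and $M$, and replaces $f$ with $n-f$. So we may assume that $\av f\ge n/2$.

\emph{Step 2: The average cost.} Take $\gamma=sn/M$ in Lemma~\ref{lem:resolvent}. That lemma and \eqref{eq:balance} give
\begin{equation}\label{eq:two}
\av{GKf}\ge\av{KGf}\ge-\frac{n}{\gamma M}=-\frac1s,
\qquad
\av{GLf}=\av{\gamma Gf-f}\le\frac n2.
\end{equation}
Let $V=\alpha Uf+\alpha^{-1}Df$. It is nonnegative, it is at least $1/\alpha$ at every non-equilibrium state, and it satisfies
\[
sV=2Lf-(\kappa+\kappa^{-1})Kf.
\]
Put $\eta=s/(2n)$ and
\[
H=G(C+\eta V)\ge0.
\]
By \eqref{eq:two}, $\av{GC}\le kn+1$. Since $(\kappa+\kappa^{-1})/s=\coth k\le1+1/k\le1+n$, we also get
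\[
\eta\av{GV}\le\frac{n+\coth k}{2n}\le\frac{2n+1}{2n}\le\frac54.
\]
Hence $\av H\le kn+9/4$. By Jensen's inequality, the function $\Phi=e^{-H}$ satisfies
\begin{equation}\label{eq:jensen}
\av\Phi\ge e^{-9/4}\kappa^{-n}.
\end{equation}

\emph{Step 3: The drift of $\Phi$.} By the definition of $H$, we have $-LH-C=\eta V-\gamma H$. Lemma~\ref{lem:cost} and the inequality $He^{-H}\le1/e$ show that, at every non-equilibrium state and for all $w_i\in[\alpha^{-1},\alpha]$,
\[
\sum_iw_i\big[\Phi(\phi_i\x)-\Phi(\x)\big]
\ge\Phi(\x)\big(\eta V(\x)-\gamma H(\x)\big)
\ge\frac\eta\alpha\Phi(\x)-\frac\gamma e.
\]
Insert this in \eqref{eq:telescope}. As $0<\Phi\le1$ and $\gamma M=sn$, we obtain
\[
1\ge\frac{\eta M}{\alpha}\av\Phi-\frac{sn}{e}.
\]
Using \eqref{eq:jensen} and $s=2\sinh k\ge2/n$, we conclude that
\[
M\le2\alpha n\Big(\frac1s+\frac ne\Big)e^{9/4}\kappa^n
\le\Big(1+\frac2e\Big)e^{9/4}\alpha n^2\kappa^n
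\le16.5\,\alpha n^2\kappa^n.
\]
The claim follows from $\E\sigma\le\alpha nM$ and $\alpha^2=\kappa$.
\end{proof}

\begin{remark}
The proof uses the update rules only through the fact that each $F_i$ is increasing. The upper bound therefore holds for every monotone Boolean network. This covers imitators who include themselves in the comparison, and threshold rules on directed networks with nonnegative weights.
\end{remark}

\subsection{Forked rings}\label{sec:forked}
If every agent on a ring copies its predecessor, the dynamics can cycle \cite[Example 4]{SMR}, and their worst-case expected equilibration time under uniform activation is cubic \cite{FMST}. Imitators and best-responders on a ring cannot behave in this way \cite{HR}. We obtain nearly the same behavior by doubling a short stretch of the ring, so that a best-responder has two neighbors behind it and one ahead.

\begin{definition}[Forked ring]
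Let $n\ge9$ be odd and $q=n-5$. The \emph{forked ring} consists of a path $0,1,\dots,q$, called the \emph{stem}, and two further paths $q,v_1,v_2,0$ and $q,v_1',v_2',0$. The pairs $(v_1,v_2)$ and $(v_1',v_2')$ are its \emph{arms}. Stem agent $\ell$ has \emph{level} $\ell$, and $v_j,v_j'$ have level $q+j$. Agent $0$ is a best-responder, and all other agents are imitators.
\end{definition}

The branching agents are $0$ and $q$. They have degree three and are at distance three, so the network is sparse. Let $r_\ell=2n-\ell$ for odd $\ell$ and $r_\ell=n-\ell$ for even $\ell$. Give each agent $i$ of level $\ell$ the payoffs
\[
R_i=P_i=\frac{r_\ell+1}{|\N_i|},\qquad S_i=T_i=\frac{r_\ell}{|\N_i|}.
\]
They satisfy \eqref{eq:payoff}, and $u_i\in[r_\ell,r_\ell+1]$ at every state. We have $r_{\ell-1}=r_{\ell+1}+2$ for $1\le\ell\le q+1$. Because $q$ is even, we also have $r_{q+1}=r_0+4$. Hence \emph{every imitator always tends to the strategy of its unique neighbor on the preceding level}. Agent $0$ tends to the majority strategy among $v_2$, $v_2'$ and agent $1$.

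We follow one section of $\A$-players around the network by means of its two ends, which we call \emph{fronts}. A front has a \emph{position} and one or two \emph{ready} agents, which it can pass next. There are two kinds.
\begin{itemize}
\item A front just before stem agent $\ell$ has position $\ell$. Its ready agent is $\ell$.
\item A front in the arms has passed agent $q$, the first $j$ agents of one arm and the first $j'$ of the other, where $j,j'\in\{0,1,2\}$ and $(j,j')\ne(2,2)$. The next agent of each unfinished arm is ready. The position is $q+1+\omega(j,j')$, where $\omega$ is symmetric and given by
\[
\begin{array}{c|cccccc}
(j,j')&(0,0)&(1,0)&(2,0)&(1,1)&(2,1)&(2,2)\\\hline
\omega&0&1/2&3/4&5/4&7/4&11/4
\end{array}
\]
\end{itemize}
A front that reaches $(2,2)$ is just before agent $0$ again. Positions accumulate from lap to lap, and one lap has length $\Lambda=q+1+11/4=n-5/4$. Let $\delta_i$ be the gain in position when a front passes its ready agent $i$. The table is chosen so that, for every front,
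\begin{equation}\label{eq:unit}
\tfrac14\le\delta_i\le1,\qquad\sum_{i\text{ ready}}\delta_i=1.
\end{equation}

The $\A$-players will be the agents that one front, the \emph{head}, has passed and the other, the \emph{tail}, has not yet passed. Denote the positions of the head and the tail by $Y$ and $Z$, and put
\[
h=\frac{n-1}2,\qquad d=\frac n2-4,\qquad \xi=Y-Z-h.
\]
Initially, agents $0,\dots,h-1$ play $\A$ and the others play $\B$. Since $h\le q$, this corresponds to $Z=0$, $Y=h$ and $\xi=0$.

\begin{lemma}\label{lem:fronts}
As long as $|\xi|<d$, the unsatisfied agents are exactly the ready agents of the two fronts, and no agent is ready for both. When a ready agent switches, its front passes it and the other front stays in place.
\end{lemma}
\begin{proof}
The assumption gives $3<Y-Z<\Lambda-3$. So the fronts are more than $3$ apart modulo $\Lambda$. In particular, they are not both in the arms and share no ready agent. An imitator is unsatisfied exactly when it differs from its predecessor, that is, when it is ready. For agent $0$ there are two cases.

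\emph{Case 1: $v_2$ and $v_2'$ agree.} Agent $0$ tends to their strategy. It is thus unsatisfied exactly when a front stands just before it.

\emph{Case 2: $v_2$ and $v_2'$ disagree.} One front has finished exactly one arm, so its position is $-2$ or $-1$ modulo $\Lambda$. The other front is then at neither $0$ nor $1$. Hence agent $0$ is not ready and agrees with agent $1$, who decides the majority. So agent $0$ is satisfied.

The last claim follows from the definition of the fronts.
\end{proof}

To keep the section alive, we favor its tail when it is too long and its head when it is too short.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $\kappa\ge1$, and let $\sigma$ be the first time at which $|\xi|\ge d$. Before time $\sigma$, give weight $\kappa$ to the ready agents of the tail if $\xi\ge0$, and to those of the head if $\xi<0$. Give weight $1$ to all other agents, and activate agents in proportion to their weights. From time $\sigma$ on, activate uniformly. This sequence is $\kappa$-biased, and
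\[
\E\tau\ge\frac{nd^2\kappa^{d-2}}{2(1+d\ln\kappa)^2}.
\]
\end{proposition}
\begin{proof}
The weights lie in $\{1,\kappa\}$, so the sequence is $\kappa$-biased. By Lemma~\ref{lem:fronts}, $\tau\ge\sigma$, and we may assume that $\E\sigma<\infty$.

Let $\psi$ be the even convex function with $\psi(0)=\psi'(0)=0$ and $\psi''(y)=\kappa^{|y|}$. Consider a time $t<\sigma$ with $\xi\ge0$, and let $c\le1/n$ be the reciprocal of the total weight. By convexity,
\[
\psi(\xi\pm\delta)-\psi(\xi)\le\delta\,[\psi(\xi\pm1)-\psi(\xi)]\qquad\text{for }\delta\in[0,1].
\]
In view of \eqref{eq:unit}, the expected increment of $\psi(\xi)$ is therefore at most
\[
c\Big(\psi(\xi+1)-\psi(\xi)+\kappa\big[\psi(\xi-1)-\psi(\xi)\big]\Big)
=c\int_\xi^{\xi+1}\chi(y)\,dy,
\]
where $\chi(y)=\psi'(y)-\kappa\psi'(y-1)$. For $y\ge0$ we have $\chi'(y)=\kappa^y-\kappa^{1+|y-1|}\le0$. Hence $\chi(y)\le\chi(0)=\kappa\psi'(1)\le\kappa^2$, and the expected increment is at most $\kappa^2/n$. The case $\xi<0$ is symmetric. Optional stopping gives
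\[
\psi(d)\le\frac{\kappa^2}{n}\,\E\sigma.
\]
If $\kappa=1$, then $\psi(d)=d^2/2$ and we are done. Otherwise let $z=d\ln\kappa$. From $e^z\ge1+z+z^2/2$ we get
\[
\psi(d)=d^2\kappa^d\,\frac{1-(1+z)e^{-z}}{z^2}
\ge\frac{d^2\kappa^d}{2+2z+z^2}
\ge\frac{d^2\kappa^d}{2(1+z)^2}.\qedhere
\]
\end{proof}

\begin{remark}
Some limit on the bias is necessary for equilibration. Let $n\ge11$, and always activate a ready agent of the tail if $\xi\ge0$ and of the head otherwise. Then $|\xi|\le1<d$ forever and both fronts complete infinitely many laps. So the sequence is persistent and no equilibrium is reached. In particular, the theorem of \cite{HR} does not extend from sparse trees to all sparse networks.
\end{remark}

\subsection{Extension to independent activations}\label{sec:independent}
The sequence in Proposition~\ref{prop:lower} observes the state. An exponential delay is possible without this. It is enough to send two slow zones around the forked ring on a fixed timetable, so that each front is held at the rear of one zone. The activations are then independent, as in \cite{SMR}.

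\begin{proposition}[Independent activations]\label{prop:independent}
Let $n\ge31$ be odd, $\kappa\ge1$ and $\varepsilon=(\kappa-1)/(\kappa+1)$. On the forked ring with the above initial state, there is a $\kappa$-biased sequence of independent activations with
\[
\E\tau\ge\tfrac1{16}\,e^{\varepsilon n/18}.
\]
\end{proposition}
\begin{proof}
Define numbers $z_t$ recursively, starting from $z_0=0$. At time $t$, give weight $1-\varepsilon$ to the agents whose level lies, modulo $\Lambda$, in
\[
(z_t,\,z_t+n/5]\ \cup\ (z_t+h,\,z_t+h+n/5].
\]
Give weight $1+\varepsilon$ to all others. Let $c_t$ be the reciprocal of the total weight, activate in proportion to the weights, and set $z_{t+1}=z_t+c_t$. The weights are deterministic, so the activations can be drawn independently. They are $\kappa$-biased because $(1+\varepsilon)/(1-\varepsilon)=\kappa$.

Call $z_t$ the \emph{target} of the tail and $z_t+h$ that of the head. Modulo $\Lambda$, the targets are $n/2-3/4$ apart. Since $n\ge31$, the agents at most $n/6+1$ ahead of a target have weight $1-\varepsilon$, and those at most $n/6+1$ behind it have weight $1+\varepsilon$. Agents of the second kind exist, so $c_t\le1$.

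For either front, let $\zeta_t$ be its position minus its target. Let $\sigma$ be the first time at which $|\zeta_t|>n/6$ for one of the fronts. For $t<\sigma$ we have $|\xi|\le n/3<d$. So Lemma~\ref{lem:fronts} applies and $\tau\ge\sigma$.

Fix a front and a time $t<\sigma$, and let $\theta=\varepsilon/3$. By \eqref{eq:unit}, the increment $\zeta_{t+1}-\zeta_t$ has absolute value at most $1$, and its conditional second moment is at most $2c_t+c_t^2\le3c_t$.

\emph{Case 1: $|\zeta_t|\ge1$.} By the table, the level of a ready agent is within $3/4$ of the position of its front, modulo $\Lambda$. So all ready agents of this front have weight $1-\varepsilon$ if $\zeta_t\ge1$, and weight $1+\varepsilon$ if $\zeta_t\le-1$. By \eqref{eq:unit}, the conditional mean of $|\zeta_{t+1}|-|\zeta_t|$ is $-\varepsilon c_t$. As $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{\theta|\zeta_{t+1}|}$ is at most
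\[
e^{\theta|\zeta_t|}\big(1-\theta\varepsilon c_t+3\theta^2c_t\big)=e^{\theta|\zeta_t|}.
\]

\emph{Case 2: $|\zeta_t|<1$.} Then $e^{\theta|\zeta_t|}$ increases by at most $e^{2/3}-1<1$.

Hence $\E\exp(\theta|\zeta_{\min\{t,\sigma\}}|)\le t+1$ for each front and every $t$. With $W=e^{\varepsilon n/18}$, Markov's inequality gives
\[
\Prob(\tau\le t)\le\Prob(\sigma\le t)\le2(t+1)/W.
\]
If $W>16$, taking $t+1=\lfloor W/4\rfloor$ yields $\E\tau\ge\lfloor W/4\rfloor/2\ge W/16$. Otherwise the claim follows from $\tau\ge1$.
\end{proof}

\subsection{The thresholds}\label{sec:thresholds}
It remains to combine the propositions.

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $\kappa\ge e^{1/n}$, part (i) follows from Proposition~\ref{prop:upper}. For smaller $\kappa$ the sequence is also $e^{1/n}$-biased, so
\[
\E\tau\le16.5\,n^3e^{1+1/n}\le16.5\,e^{3/2}n^3\le75\,n^3.
\]
Part (ii) follows from Proposition~\ref{prop:lower}, as $d=(n-8)/2\le n$.
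\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thresholds}]
For even $n$, add an isolated agent to the forked ring on $n-1$ agents. Give it weight $1$ in Proposition~\ref{prop:lower} and weight $1+\varepsilon$ in Proposition~\ref{prop:independent}. The proofs are unchanged, so both bounds hold with $n-1$ in place of $n$.

Put $z=n\ln\kappa$. There is then an absolute constant $c>0$ such that, for all $n\ge31$,
\[
\frac{c\,e^{z/4}}{(1+z)^2}\le\frac{\T(n,\kappa)}{n^3}\le75\,e^{2z}.
\]
The middle term is bounded exactly when $z=O(1)$, and polynomially bounded exactly when $z=O(\log n)$. This proves (a) and the first claim of (b). For independent activations, Proposition~\ref{prop:independent} shows that a polynomial bound forces $\varepsilon=O(\log n/n)$, and hence $\kappa=1+O(\log n/n)$.

Sufficiency in (c) follows from (b) with $\kappa=1+2\beta n$. For necessity, take $\kappa=1+\beta n/2$ in Proposition~\ref{prop:lower}. At most two agents have weight $\kappa$ at any time, so the total weight is at most $(1+\beta)n$ and every $p_i(t)$ is at least $(1-\beta)/n$. This sequence thus belongs to Example~\ref{ex:intervention}. Its expected equilibration time is polynomially bounded only if $n\ln(1+\beta n/2)=O(\log n)$, that is, only if $\beta=O(\log n/n^2)$.
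\end{proof}

\section{Conclusion}
For mixed populations with two strategies and opponent-coordination payoffs, we determined how much bias in a random activation sequence is compatible with fast equilibration. A relative bias of order $1/n$ changes the worst-case expected time only by a constant factor, and a bias of order $\log n/n$ keeps it polynomial, whatever the network and however the bias is used. Beyond that, a sparse network with one best-responder can fluctuate for a superpolynomial time, even when the activation probabilities ignore the state.

Our bounds place the exponent of $\kappa$ between roughly $n/2$ and $n$, and we have not determined it for fixed $\kappa$. For very strong bias, when $\ln\kappa/\ln n\to\infty$, the smaller value is the right one by Lemma~\ref{lem:strong}. Whether this remains so for every fixed $\kappa>1$ is open.

\appendix
\section{Appendix}
\begin{lemma}\label{lem:monotone}
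Under \eqref{eq:payoff}, every $F_i$ is increasing.
\end{lemma}
\begin{proof}
The claim is clear if $\N_i$ is empty. Otherwise, it suffices to find an increasing function $\Delta_i$, with values in $[-\infty,\infty]$, such that $F_i(\x)=1$ exactly when either $\Delta_i(\x)>0$, or $\Delta_i(\x)=0$ and $x_i=1$.

For a best-responder, take
\[
\Delta_i(\x)=\sum_{j\in\N_i}\big[(R_i-T_i)x_j-(P_i-S_i)(1-x_j)\big].
\]
For an imitator, take the highest utility of an $\A$-playing neighbor minus the highest utility of a $\B$-playing neighbor, with $\max\emptyset=-\infty$. Let $\x\le\y$. An agent $j$ who plays $\A$ at $\x$ also does so at $\y$, and earns no less there because $R_j>S_j$. An agent $j$ who plays $\B$ at $\y$ also does so at $\x$, and earns no less there because $P_j>T_j$. Hence $\Delta_i(\x)\le\Delta_i(\y)$.
\end{proof}

The last lemma uses a standard path to equilibrium, which exhausts the switches to one strategy and then those to the other; see \cite[Proposition 2]{ACFV}.

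\begin{lemma}\label{lem:strong}
We have $\T(n,\kappa)\le n(\kappa n)^{n/2}+\kappa n^2$. Consequently, if $n\to\infty$ and $\ln\kappa/\ln n\to\infty$, then
\[
\ln\T(n,\kappa)=\big(\tfrac12+o(1)\big)\,n\ln\kappa .
\]
\end{lemma}
\begin{proof}
Call a state \emph{one-sided} if all of its unsatisfied agents play the same strategy. Suppose that no $\B$-player is unsatisfied. Since every $F_i$ is increasing, this remains true after any switch to $\B$. The same holds with the strategies exchanged. So at most $n$ switches follow a one-sided state, and each takes at most $\kappa n$ expected steps.

Now take any state, and assume by symmetry that at most $n/2$ agents play $\B$. While some $\B$-player is unsatisfied, the next step is a switch to $\A$ with probability at least $1/(\kappa n)$. Hence, whatever the past, a one-sided state is reached within $n/2$ steps with probability at least $(\kappa n)^{-n/2}$. Repeating this attempt gives the bound. The second claim follows from it and Theorem~\ref{th:main}(ii), with an isolated agent added when $n$ is even.
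\end{proof}

\end{document}
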